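\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\overline\Omega}
\newcommand{\NO}{\mathrm{NO}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Infl}{\mathsf I}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Necessary and Sufficient Conditions for Universal Approximation\\
by Metaplectic Neural Operators}
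\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which metaplectic neural operator architectures on a bounded
Lipschitz domain are universal, for arbitrary prescribed symplectic matrices,
arbitrary bounded symbol atoms and every number of hidden layers. Universality
in $L^2$ holds exactly when every set of positive measure influences the whole
domain within the available depth. For smooth kernels we also characterize
universality in $C^0$ and universality in all the norms $C^r$. The three
criteria are different. For one hidden layer and a free matrix, universality in
all $C^r$ holds if and only if the convolution kernel of the atom has no zero in
the difference set of the domain. Hence one Gaussian atom serves every free
matrix and every domain, on arbitrary compact subsets of $L^2$, with no
$L^\infty$ bound and no chirp features. A single matrix that is not free is
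never universal. A family of matrices admits $L^2$-universal atoms exactly when
its upper right blocks have no common nonzero null vector.
\end{abstract}

\section{Introduction}\label{sec:intro}

A neural operator alternates pointwise nonlinear maps with linear maps that
carry information across a domain. In transform-based architectures the linear
maps come from a short prescribed list, and training changes only the matrices
that mix the channels. It is therefore natural to ask which lists allow the
approximation of every continuous operator, and how many layers they need. This
paper gives conditions that are both necessary and sufficient. They depend on
the output norm: a zero of a kernel that is harmless for uniform approximation
can prevent the approximation of derivatives.

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. We consider operators
$$
\mathcal N=\mathcal Q\circ\mathcal L_L\circ\cdots\circ\mathcal L_1\circ\mathcal R,
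\qquad
\mathcal L_\ell(v)=\sigma\Bigl(W_\ell v+b_\ell+\sum_{j=1}^N\Theta_{\ell,j}T_jv\Bigr),
$$
with pointwise lifting $\mathcal R$, pointwise projection $\mathcal Q$ and
trainable matrices $W_\ell,\Theta_{\ell,j}$. The scalar operators
$T_1,\dots,T_N$ are fixed. In a metaplectic neural operator each has the form
$$
T_{S,\rho}=\mathsf R_\Omega\widehat S^{-1}M_\rho\widehat S\,\mathsf E_\Omega,
\qquad
S=\begin{pmatrix}A&B\\C&D\end{pmatrix}\in\operatorname{Sp}(2d,\R).
$$
Here $\widehat S$ is a metaplectic operator, $M_\rho$ is multiplication by a
symbol atom $\rho\in L^\infty(\R^d)$, and $\mathsf E_\Omega,\mathsf R_\Omega$ are
zero extension and restriction. The matrix $S$ is \emph{free} if $\det B\ne0$.

Abdeljawad and Rezoug~\cite{AR} introduced this architecture. They proved that
one hidden layer approximates continuous operators $C^s\to C^r$ and $H^s\to H^r$
uniformly on compact sets. Their theorem assumes that $S$ is free, that $\sigma$
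is smooth, and, in the Sobolev case, that the inputs are bounded in $L^\infty$.
It uses a particular atom, built from $S$ and $\Omega$ so that $T_{S,\rho}$ is a
chirp-conjugated average, and it supplies the chirp to the network as a
positional feature.

Our main result, Theorem~\ref{thm:main}, treats any bounded operators
$T_1,\dots,T_N$ on $L^2(\Omega)$ and any Lipschitz nonaffine activation. Call a
class \emph{$Y$-universal} if it uniformly approximates every continuous map
from a compact subset of $L^2$ into $Y$. For $F\subset\Omega$, let $\Infl(F)$ be
the smallest set that contains $F$ and carries $T_jf$ whenever $F$ carries $f$.
Then networks with $L$ hidden layers are $L^2$-universal if and only if
$$
\Infl^L(F)=\Omega\quad\text{up to a null set, whenever }|F|>0.
$$
Suppose now that the $T_j$ have smooth kernels. Say that $y$ reaches $x$ if the
two points are joined by a chain of between $1$ and $L$ steps, with some kernel
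nonzero at each step. Universality in $C^0$ holds exactly when each $x\in\Om$ is
reached by almost every $y$. For smooth $\sigma$, universality in all $C^r$
holds exactly when almost every $y$ reaches all $x\in\Om$. These two conditions
differ only in the order of the quantifiers.

For one layer, one free matrix and one atom, the criteria can be read from the
kernel $\kappa=\mathscr F^{-1}[\rho(B\,\cdot)]$. By Corollary~\ref{cor:free},
$$
\begin{array}{lcl}
L^2\text{-universal}&\Longleftrightarrow&\Omega-\Omega\subset\supp\kappa,\\[2pt]
C^0\text{-universal}&\Longleftrightarrow&\kappa\ne0\text{ almost everywhere on }\Omega-\Omega,\\[2pt]
C^r\text{-universal for all }r&\Longleftrightarrow&\kappa\ne0\text{ everywhere on }\Omega-\Omega.
\end{array}
$$
The first line holds for every bounded atom, and the other two for rapidly
decreasing atoms. The last line contains the theorem of~\cite{AR} and identifies
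all rapidly decreasing atoms for which its one-layer conclusion is true. It
needs neither the $L^\infty$ bound nor the chirp features. In particular, the
atom $e^{-\pi|\eta|^2}$ and the positional input $x$ work for every free $S$ and
every $\Omega$. The lifting can be a single layer and the projection can be
linear.

Theorem~\ref{thm:degenerate} settles the role of freeness. For matrices
$S_1,\dots,S_N$ with upper right blocks $B_j$, there are atoms giving
$L^2$-universality if and only if
$$
\ran B_1^{\mathsf T}+\dots+\ran B_N^{\mathsf T}=\R^d .
$$
Thus a single matrix must be free, whereas several matrices may all be
degenerate. On $C^1$ domains the same condition gives universality in all $C^r$
at a fixed depth, with one additional positional feature. On Lipschitz domains
this can fail already in $C^0$.

The proofs do not rely on an exact averaging identity. We show that networks of
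depth $L$ reproduce all products of at most $L$ of the $T_j$ interlaced with
multiplication operators. Such products span a bimodule over $L^\infty(\Omega)$,
to which a density theorem of Arveson applies. The obstruction in derivative
norms comes from a generalized trace concentrated on the pairs of points that
are not joined. This trace vanishes on the averaged derivative of any network,
does not vanish on $a\mapsto\int_\Omega a$, and is controlled by the $C^{d+1}$
error on one compact input set.

The criteria also give exact depths. Take the fractional Fourier transform of
angle $\theta$, a convex domain, and a Schwartz atom whose Fourier transform is
nonzero precisely on the open unit ball. The least universal depth is then
$\lceil\diam\Omega/|\sin\theta|\rceil$, in $L^2$ and in every $C^r$. For the $d$
partial Fourier transforms with Gaussian atoms on a box, the least
$L^2$-universal depth is $d$. We give no bounds on the width. For an individual
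order $1\le r\le d$, the $C^0$ criterion is necessary and the criterion for all
$r$ is sufficient, and we do not close the gap between them.

\subsection{Related work}

Universality for operator networks goes back to Chen and Chen~\cite{CC}. It was
proved for Fourier neural operators in~\cite{KLM}, for trainable integral
kernels in~\cite{Kov}, and for a fractional Fourier architecture
in~\cite{CoNO}. Lanthaler, Li and Stuart~\cite{LLS} showed that one spatial
average suffices, under an $L^\infty$ input bound in the Sobolev case. They also
raised the question of minimal assumptions on a prescribed nonlocal term. The
theorem of~\cite{AR}, which is the closest to ours, and the theorem of Wen and
Mishra~\cite{WM} for Transolver both proceed by realizing this average. We keep
the reduction to finitely many integrals from~\cite{LLS} and the architecture
and conjugation formula from~\cite{AR}. Branches acting along single coordinate
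directions occur in the factorized Fourier neural operator~\cite{FFNO}.

On finite sets of sites, the link between universality and connectivity is
familiar. It appears for sparse transformers in~\cite{Yun,Cheng}, and the depth
required by the receptive field of a convolutional network is studied
in~\cite{HK}. Our $L^2$ criterion is a continuum counterpart of those results.
In the continuum, inputs have no point values, the branches need not be integral
operators, and the appropriate notion of connectivity changes with the norm.

Several tools come from operator theory. The density of transitive bimodules
over maximal abelian algebras is due to Arveson~\cite{Arv67,Arv74}, and
Davidson, Marcoux and Radjavi~\cite{DMR} gave a simple proof of weak operator
density. We include a proof of the version we use. The passage from supports of
distributions to supports of bimodules is in the spirit of Froelich~\cite{Fro}.
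Our telescoping of finite traces against a compact set is modelled on Enflo's
method for the approximation property~\cite{Enflo}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} describes the branches and the architecture and proves
the density results and the trace obstruction. Section~\ref{sec:main} contains
the universality criteria and their consequences for free and degenerate
matrices.

\section{Preliminaries and metaplectic neural operators}\label{sec:prelim}

The set $\Omega\subset\R^d$ is always nonempty, open, bounded and connected,
with Lipschitz boundary. We write $\one_F$ for the indicator of $F$ and $|F|$
for its measure.

\subsection{Function spaces and Fourier convention}

We abbreviate $L^2=L^2(\Omega)$ and $C^r=C^r(\Om)$, and let $L^2(F)$ be the
subspace of functions vanishing almost everywhere outside $F$. We put
$e_t(x)=e^{2\pi it\cdot x}$ and
$\mathscr Ff(\xi)=\widehat f(\xi)=\int f\,e_{-\xi}$. In expressions such as
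$f(u,x)$, the letter $x$ stands for the coordinate function.

We use the following properties of Lipschitz domains~\cite{AF,Stein}. The
boundary is null, and every point of $\Om$ is the vertex of an open cone of
fixed size inside $\Omega$. Restrictions of functions in $C_c^\infty(\R^d)$ are
dense in $C^r$ and in $W^{r,q}(\Omega)$ for $1\le q<\infty$. There is a bounded
extension operator $W^{r,\infty}(\Omega)\to W^{r,\infty}(\R^d)$. Finally, the
chain rule gives the following fact.
\begin{itemize}
\item[(S)] If $f\in C^r(\R^n)$, then $u\mapsto f\circ u$ is uniformly continuous
from bounded subsets of $C^r(\Om;\R^n)$ to $C^r$. If $f_k\to f$ in
$C^r_{\rm loc}$, then $f_k\circ u\to f\circ u$ in $C^r$, uniformly on those
subsets.
\end{itemize}

\subsection{Symplectic matrices and bounded-domain multipliers}

Let $\varpi(u,\omega)f(x)=e^{2\pi i\omega\cdot x-\pi i\omega\cdot u}f(x-u)$. For
every $S\in\operatorname{Sp}(2d,\R)$ there is a unitary operator $\widehat S$ on
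$L^2(\R^d)$, unique up to a phase, with
$\widehat S\varpi(z)\widehat S^{-1}=\varpi(Sz)$; see~\cite[Chapter~4]{Folland}.
The phase cancels in $T_{S,\rho}$, which is thus a well-defined bounded operator
on $L^2(\Omega;\mathbb C)$ for all $S$ and all $\rho\in L^\infty(\R^d)$.

Let $B^+$ be the pseudoinverse of $B$, so that $P_B=BB^+$ is the orthogonal
projection onto $\ran B$. Set
$$
V_S=\ran B^{\mathsf T},\qquad
Q_S=B^+A+(B^+A)^{\mathsf T}-B^+AB^{\mathsf T}(B^+)^{\mathsf T},\qquad
\gamma_S(x)=e^{\pi ix\cdot Q_Sx}.
$$
The relation $AB^{\mathsf T}=BA^{\mathsf T}$ shows that $Q_S$ is symmetric, that
$BQ_S=P_BA$, and that $BQ_SB^{\mathsf T}=AB^{\mathsf T}$. For free $S$ we have
$Q_S=B^{-1}A$, and part~(b) below is the conjugation formula of~\cite{AR}.

\begin{proposition}[Structure of a branch]\label{prop:branch}
Let $S$ be symplectic, $\rho\in L^\infty(\R^d)$ and $T=T_{S,\rho}$. Extend
functions on $\Omega$ by zero.
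\begin{enumerate}
\item[(a)] If $O\subset\R^d$ is open and $O+V_S=O$, then $T$ preserves
$L^2(O\cap\Omega)$.
\item[(b)] If $S$ is free, then
$Tf=\overline{\gamma_S}\,\mathscr F^{-1}[\rho(B\,\cdot)\mathscr F(\gamma_Sf)]$
on $\Omega$.
\item[(c)] If $\rho(\eta)=e^{-\pi|\eta|^2}$, there is a nondegenerate Gaussian
probability measure $\nu$ on $V_S$ (a point mass if $V_S=\{0\}$) such that
\begin{equation}\label{eq:gauss}
\gamma_S(x)\,T(\overline{\gamma_S}f)(x)
=e^{-\pi|(I-P_B)Ax|^2}\int_{V_S}f(x+z)\,d\nu(z).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We have $M_{e_t}=\varpi(0,t)$ and $S^{-1}(0,t)=(-B^{\mathsf T}t,A^{\mathsf T}t)$.
Therefore
\begin{equation}\label{eq:shift}
\begin{aligned}
\widehat S^{-1}M_{e_t}\widehat Sf(x)
&=e^{2\pi it\cdot Ax+\pi it\cdot AB^{\mathsf T}t}f(x+B^{\mathsf T}t)\\
&=e^{2\pi it\cdot(I-P_B)Ax}\,\overline{\gamma_S(x)}\,(\gamma_Sf)(x+B^{\mathsf T}t).
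\end{aligned}
\end{equation}
This proves (a) and (b) for $\rho=e_t$. Both statements pass to general $\rho$,
because the $e_t$ span a weak$^*$ dense subspace of $L^\infty$. For (c),
integrate \eqref{eq:shift} against $e^{-\pi|t|^2}dt$ and split $t$ along
$\ker B^{\mathsf T}\oplus\ran B$. The first component produces the exponential
factor in \eqref{eq:gauss}. On the second, $B^{\mathsf T}$ is a bijection onto
$V_S$.
\end{proof}

\subsection{Activation and architecture}

\begin{assumption}[Activation]\label{ass:act}
The function $\sigma:\R\to\R$ is globally Lipschitz and not affine.
\end{assumption}

This assumption is in force throughout, and smoothness will be stated when it is
needed. We identify $\mathbb C^q$ with $\R^{2q}$, so $\sigma$ acts separately on
real and imaginary parts. Fix bounded linear operators $T_1,\dots,T_N$ on
$L^2(\Omega;\mathbb C)$, acting channelwise, and put $T_0=I$. Fix also a
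positional vector $p\in C^\infty(\Om;\R^{d_p})$ whose first $d$ entries are the
coordinates. The choice $p(x)=x$ is allowed.

\begin{definition}[Neural operators with prescribed branches]
A hidden layer is a map
$$
v\longmapsto\sigma\Bigl(Wv+c+Gp+\sum_{j=1}^N\Theta_jT_jv\Bigr),
$$
where $W$ and $G$ are real-linear, $c$ is a constant vector and the $\Theta_j$
are complex matrices. A lifting or a projection applies a finite
$\sigma$-network pointwise to its input and $p$. The last layer is activated for
a lifting and affine for a projection. The class $\NO_L$ consists of the
compositions of a lifting, at most $L$ hidden layers and a projection, with
arbitrary finite widths. We put $\NO_\infty=\bigcup_L\NO_L$.
\end{definition}

For $T_j=T_{S_j,\rho_j}$ with free $S_j$, these are the finite metaplectic
neural operators of~\cite{AR}. Repeating a matrix in the list gives symbols with
several atoms.

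\begin{definition}[Universality]
Let $Y$ be $C^r$ or $W^{r,q}(\Omega)$, with $r\in\mathbb N_0$ and
$1\le q<\infty$. The class $\NO_L$ is \emph{$Y$-universal} if the following
holds for all $d_a,d_u\in\mathbb N$. For every compact
$K\subset L^2(\Omega;\R^{d_a})$, continuous $\mathcal G:K\to Y^{d_u}$ and
$\varepsilon>0$, some $\mathcal N\in\NO_L$ maps $K$ into $Y^{d_u}$ and satisfies
$\sup_{a\in K}\|\mathcal G(a)-\mathcal N(a)\|_Y<\varepsilon$.
\end{definition}

\begin{remark}\label{rem:inputs}
Let $X$ embed continuously in $L^2$, as $C^s$ and $H^s$ do. A compact subset of
$X$ is compact in $L^2$, and the two topologies agree on it. So $Y$-universality
covers all continuous operators $X\to Y$ on all compact subsets of $X$.
\end{remark}

\subsection{Reduced networks and local approximation}

There is $h\in\R$ for which
$$
\tau(t)=\sigma(t+h)-\sigma(t)
$$
is not constant. Otherwise $\sigma-\sigma(0)$ would be continuous and additive,
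hence linear. The function $\tau$ is bounded and Lipschitz. A
\emph{$\tau$-network} is a finite sum $\Phi(z)=\sum_i c_i\,\tau(w_i\cdot z+b_i)$
with real vector coefficients $c_i$. For a real vector field $v$, regard
$\mathbf Tv=(v,T_1v,\dots,T_Nv)$ as a real vector field. A \emph{reduced network
of depth $L\ge0$} is a map $a\mapsto v_L$, where
$$
v_0=\Phi_0(a,p),\qquad v_\ell=\Phi_\ell(\mathbf Tv_{\ell-1},p)\quad(1\le\ell\le L)
$$
and the $\Phi_\ell$ are $\tau$-networks.

\begin{lemma}[Exact realization]\label{lem:reduced}
A reduced network of depth $L\ge1$ belongs to $\NO_L$, with a one-layer lifting
and a linear projection.
\end{lemma}

\begin{proof}
We construct complex hidden states $z_\ell$ and real matrices $C_\ell$ with
$v_\ell=C_\ell z_\ell$. Suppose that this is done for $\ell-1$. As $v_{\ell-1}$
is real, the argument of a neuron of $\Phi_\ell$ has the form
$$
u=w^{\mathsf T}C_{\ell-1}\re z_{\ell-1}+b+g\cdot p
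+\re\sum_{j=1}^N\theta_j^{\mathsf T}C_{\ell-1}T_jz_{\ell-1},
$$
with real $w,b,g$ and complex $\theta_j$. Let $u'$ be the imaginary part of the
last sum. Then $u+h+iu'$ and $u+iu'$ are admissible preactivations for two
complex channels. After activation these channels differ by exactly $\tau(u)$.
Using two channels for every neuron gives $z_\ell$ and $C_\ell$. The lifting is
built in the same way with $u'=0$, and the projection is $C_L\re z_L$.
\end{proof}

We use two theorems of Hornik~\cite[Theorems~3 and~5]{Hornik} for a bounded
nonconstant continuous function $\tau$; for the first see
also~\cite[Theorems~3.1 and~4.1]{Pinkus}.
\begin{itemize}
\item[(H1)] If $\tau\in C^r(\R)$, then $\tau$-networks are dense in
$C^r_{\rm loc}(\R^n)$.
\item[(H2)] A finite signed measure on $\R^n$ that annihilates every
$\tau$-network is zero.
\end{itemize}
The next lemma is what removes the $L^\infty$ bound on the inputs. Its proof is
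a weighted approximation argument of the kind used in~\cite{CST}.

\begin{lemma}[Local maps on compact subsets of $L^2$]\label{lem:local}
Let $H\subset L^2(\Omega;\R^n)$ be compact, let
$\Lambda\in L^\infty(\Omega;\R^{m\times n})$, and let $f$ be a Lipschitz map on
$\R^m\times\R^d$. For every $\varepsilon>0$ there is a $\tau$-network $\Phi$
with
$$
\sup_{u\in H}\|\Phi(u,x)-f(\Lambda u,x)\|_{L^2}<\varepsilon .
$$
\end{lemma}

\begin{proof}
We may assume that $f$ is scalar. Let $f_k$ be its truncation at height $k$. Let
$\Lambda_k$ be uniformly bounded continuous matrix functions on $\R^d$ that
converge to $\Lambda$ almost everywhere on $\Omega$. The maps
$u\mapsto f_k(\Lambda_ku,x)$ on $L^2$ have a common Lipschitz constant. By
dominated convergence they converge pointwise to $u\mapsto f(\Lambda u,x)$, and
hence uniformly on $H$. It thus suffices to approximate $g(u,x)$ for a bounded
continuous function $g$ on $\R^{n+d}$.

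The functions $\Phi(z)/(1+|z|)$ form a subspace of $C_0(\R^{n+d})$. If a finite
measure $\mu$ annihilates it, then $\mu/(1+|z|)=0$ by (H2). So the subspace is
dense. For every $\delta>0$ we can therefore choose $\Phi$ with
$|\Phi(z)-g(z)|\le\delta(1+|z|)$ everywhere. Since $H$ is bounded in $L^2$, this
proves the claim.
\end{proof}

\subsection{Auxiliary results for the universality proof}

\subsubsection{Reduction to a finite code}

The following is a form of the encoder--decoder reduction in~\cite{LLS}. We need
to control the supports of the test functions, so we give the proof.

\begin{lemma}[Finite code]\label{lem:code}
Let $K\subset L^2(\Omega;\R^{d_a})$ be compact, $\mathcal G:K\to Y^{d_u}$
continuous and $\varepsilon>0$. Let $\Omega'\subset\Omega$ be open and of full
measure. There are real $g_1,\dots,g_m\in C_c^\infty(\Omega')$ and
$Q\in C_c^\infty(\R^{md_a}\times\R^d;\R^{d_u})$ such that
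$$
\sup_{a\in K}\|\mathcal G(a)-Q(\mathbf c(a),x)\|_Y<\varepsilon,
\qquad
\mathbf c(a)=\Bigl(\int_\Omega a_ig_k\Bigr)_{i\le d_a,\,k\le m}.
$$
\end{lemma}

\begin{proof}
The pairs $(a,b)\in K^2$ with $\|\mathcal G(a)-\mathcal G(b)\|_Y\ge\varepsilon/3$
form a compact set. Each such pair is separated by a test function in
$C_c^\infty(\Omega')$. Hence there are $g_1,\dots,g_m$ and $\delta>0$ such that
$|\mathbf c(a)-\mathbf c(b)|<\delta$ implies
$\|\mathcal G(a)-\mathcal G(b)\|_Y<\varepsilon/3$. Cover $\mathbf c(K)$ by
finitely many open balls of radius $\delta$ with centres $\mathbf c(b_l)$,
$b_l\in K$. Let $(\beta_l)$ be a subordinate smooth partition of unity on
$\mathbf c(K)$. Choose $u_l\in C_c^\infty(\R^d;\R^{d_u})$ within $\varepsilon/3$
of $\mathcal G(b_l)$, and set $Q(c,x)=\sum_l\beta_l(c)u_l(x)$.
\end{proof}

The map $a\mapsto Q(\mathbf c(a),x)$ is continuous into every $C^r$.
Consequently, $C^r$-universality implies universality in $C^{r'}$ and
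$W^{r',q}$ for all $r'\le r$ and $q<\infty$, and in particular in $H^r$.

\subsubsection{Influence sets and products of branches}

Define increasing spaces of operators by
$$
\mathfrak U_0=\{M_\phi:\phi\in L^\infty(\Omega;\mathbb C)\},\qquad
\mathfrak U_\ell=\operatorname{span}\{M_\phi T_jU:\phi\in L^\infty,\
0\le j\le N,\ U\in\mathfrak U_{\ell-1}\},
$$
and put $\mathfrak U_\infty=\bigcup_\ell\mathfrak U_\ell$. Each space is stable
under composition with multiplication operators on either side. A \emph{linear
feature map of depth $\ell$} is a map $a\mapsto w(a)$ with finitely many
components, each of the form $\re Ua_i$ with $U\in\mathfrak U_\ell$.

\begin{lemma}[Networks reproduce linear features]\label{lem:words}
Let $w$ be a linear feature map of depth $\ell\in\mathbb N_0$, let $f$ be
Lipschitz and let $K\subset L^2(\Omega;\R^{d_a})$ be compact. Then
$a\mapsto f(w(a),x)$ is a limit in $L^2$, uniformly on $K$, of reduced networks
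of depth $\ell$.
\end{lemma}

\begin{proof}
For $\ell=0$ this is Lemma~\ref{lem:local}. For $\ell\ge1$, expand each operator
in $w$ as a sum of terms $M_\phi T_jU$. List the real and imaginary parts of the
functions $Ua_i$ in a linear feature map $w'$ of depth $\ell-1$. Then
$w(a)=\Lambda\mathbf Tw'(a)$ for a bounded real matrix function $\Lambda$.
Lemma~\ref{lem:local}, with $H=\mathbf Tw'(K)$, gives $\Phi_\ell$ such that
$\Phi_\ell(\mathbf Tw'(a),x)$ is uniformly close to $f(w(a),x)$. The map
$v\mapsto\Phi_\ell(\mathbf Tv,x)$ is Lipschitz on $L^2$. By induction we may
therefore replace $w'$ by a reduced network of depth $\ell-1$.
\end{proof}

For measurable $F\subset\Omega$, take a dense sequence $(f_n)$ in $L^2(F)$ and
define the \emph{influence set}
$$
\Infl(F)=\bigcup_{j=0}^N\bigcup_n\{T_jf_n\ne0\}.
$$
Relations between influence sets are understood up to null sets. Thus $\Infl(F)$
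is the smallest set $E$ with $T_jL^2(F)\subset L^2(E)$ for $0\le j\le N$. The
operation $\Infl$ is monotone and preserves finite unions. Write $\Infl^L$ for
its iterates and $\Infl^\infty(F)=\bigcup_L\Infl^L(F)$. A function is orthogonal
to all $M_\phi T_jf_n$ exactly when it vanishes on $\Infl(F)$. By induction,
\begin{equation}\label{eq:span}
\overline{\operatorname{span}}\ \mathfrak U_LL^2(F)=L^2(\Infl^L(F)),
\qquad L\in\mathbb N\cup\{\infty\}.
\end{equation}

The next lemma is Arveson's density theorem~\cite{Arv67,Arv74,DMR}, stated for
the topology of uniform convergence on compact sets.

\begin{lemma}[Density of products]\label{lem:arveson}
Suppose that $\Infl^L(F)=\Omega$ whenever $|F|>0$. Then every bounded operator
on $L^2(\Omega;\mathbb C)$ can be approximated by elements of $\mathfrak U_L$,
uniformly on any given compact set.
\end{lemma}

\begin{proof}
By~\cite[Proposition~1.e.3]{LT}, a linear functional that is continuous for this
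topology has the form $\lambda(U)=\sum_n\langle Uf_n,g_n\rangle$ with
$\sum_n\|f_n\|\|g_n\|<\infty$. After rescaling, $f=(f_n)$ and $g=(g_n)$ lie in
$L^2(\Omega;\ell^2)$, and $\lambda(U)=\langle(U\otimes I)f,g\rangle$. By the
Hahn--Banach theorem, it suffices to show that $\lambda=0$ if $\lambda$ vanishes
on $\mathfrak U_L$.

Let $u,v\in\ell^2$ belong to the essential ranges of $f$ and $g$, respectively,
and let $\delta>0$. The sets $F=\{|f-u|<\delta\}$ and $E=\{|g-v|<\delta\}$ have
positive measure. By \eqref{eq:span}, there is $U\in\mathfrak U_L$ with
$U=M_{\one_E}UM_{\one_F}$ and $\|U\|=1$. Choose bounded functions
$\phi\in L^2(F)$ and $\psi\in L^2(E)$ of unit $L^2$ norm with
$|\langle U\phi,\psi\rangle|\ge1/2$. We have
$$
0=\lambda(M_{\overline\psi}UM_\phi)=\langle(U\otimes I)(\phi f),\psi g\rangle,
\qquad \|\phi f-\phi u\|\le\delta,\qquad\|\psi g-\psi v\|\le\delta .
$$
It follows that
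$$
\tfrac12|\langle u,v\rangle|
\le|\langle(U\otimes I)(\phi u),\psi v\rangle|\le\delta(|u|+|v|+\delta).
$$
Letting $\delta\to0$ gives $u\perp v$. So $f$ and $g$ take values almost
everywhere in two orthogonal closed subspaces of $\ell^2$. Hence
$\langle(U\otimes I)f,g\rangle=0$ for every bounded $U$.
\end{proof}

\subsubsection{Branches with smooth kernels}

We say that the branches have \emph{smooth kernels} if
$T_jf(x)=\int_\Omega k_j(x,y)f(y)\,dy$ with $k_j\in C^\infty(\R^{2d})$ for
$1\le j\le N$. In this case define continuous functions on $\Om\times\Om$ by
$$
\Gamma_1=\sum_{j=1}^N|k_j|,\qquad
\Gamma_{\ell+1}(x,y)=\Gamma_1(x,y)+\int_\Omega\Gamma_1(x,z)\Gamma_\ell(z,y)\,dz .
$$
Define the compact sets
$$
Z_L=\{\Gamma_L=0\},\qquad Z_\infty=\bigcap_LZ_L,\qquad
Z_L'=\{y:(x,y)\in Z_L\text{ for some }x\in\Om\}.
$$
Thus $(x,y)\notin Z_L$ means that
\begin{equation}\label{eq:chain}
k_{j_1}(x,x_1)\,k_{j_2}(x_1,x_2)\cdots k_{j_\ell}(x_{\ell-1},y)\ne0
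\end{equation}
for some finite $1\le\ell\le L$, some indices $j_i$ and some points
$x_i\in\Omega$. Since $\sigma$ is Lipschitz, induction over the layers shows
that each $\mathcal N\in\NO_\ell$ with $\ell<\infty$ satisfies
\begin{equation}\label{eq:pointwise}
|\mathcal N(a)-\mathcal N(b)|(x)\le C_{\mathcal N}
\Bigl(|a-b|(x)+\int_\Omega\Gamma_\ell(x,y)|a-b|(y)\,dy\Bigr)
\quad\text{for a.e. }x .
\end{equation}

Let $\mathfrak U_L^+$ be the span of the operators $M_\psi T_jU$, where $\psi$ is
a polynomial, $1\le j\le N$ and $U\in\mathfrak U_{L-1}$. Here $\infty-1=\infty$.

\begin{lemma}[Division of kernels]\label{lem:division}
Suppose that the kernels are smooth and that $\theta\in C^\infty(\R^{2d})$
vanishes near $Z_L$. For every $r$, the integral operator on $\Omega$ with kernel
$\theta$ lies in the closure of $\mathfrak U_L^+$ in the operator norm from $L^2$
to $C^r$.
\end{lemma}

\begin{proof}
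Given \eqref{eq:chain}, let $\phi_i$ be the indicator of a small ball about
$x_i$. Then $T_{j_1}M_{\phi_1}T_{j_2}\cdots M_{\phi_{\ell-1}}T_{j_\ell}$ belongs
to $\mathfrak U_L^+$, and its kernel is smooth on $\R^{2d}$ and nonzero at
$(x,y)$. By compactness, finitely many such kernels $u_1,\dots,u_n$ have no
common zero on $\supp\theta\cap(\Om\times\Om)$. The functions
$\theta_i=\theta\,\overline{u_i}/\sum_l|u_l|^2$, set to zero off $\supp\theta$,
are smooth near $\Om\times\Om$, and $\theta=\sum_i\theta_iu_i$ there.
Approximate each $\theta_i$ in $C^r(\Om\times\Om)$ by a polynomial. Multiplying a
kernel by $x^\alpha y^\beta$ preserves $\mathfrak U_L^+$, and convergence of
kernels in $C^r$ implies convergence in the stated norm.
\end{proof}

\subsubsection{An obstruction in derivative norms}

Let $\mathcal Ja$ denote the constant function with value $\int_\Omega a$.

\begin{proposition}[Trace obstruction]\label{prop:trace}
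Suppose that the kernels are smooth, $\sigma\in C^1(\R)$ and $|Z_L'|>0$. There
are a compact set $K\subset L^\infty(\Omega;\R)$ and $\varepsilon_0>0$ such that
$$
\sup_{a\in K}\|\mathcal N(a)-\mathcal Ja\|_{C^{d+1}}\ge\varepsilon_0
$$
for every $\mathcal N\in\NO_L$ that maps $K$ into $C^{d+1}$.
\end{proposition}

\begin{proof}
In this proof, constants denoted by $C$ depend only on $\Omega$.

\emph{The input set.} For $y\in Z_L'$, let $\xi(y)$ be the lexicographically
least point with $(\xi(y),y)\in Z_L$. This map is Borel because $Z_L$ is compact.
Choose a Borel set $F\subset Z_L'\cap\Omega$ with $|F|>0$ on which either
$\xi(y)=y$ throughout, or $|\xi(y)-y|$ has a positive lower bound.

Let $\mathscr D_n$ be the family of half-open dyadic cubes of side $2^{-n}$ that
meet $\Om$. It has at most $C2^{nd}$ members. The sets $F_R=F\cap\xi^{-1}(R)$,
$R\in\mathscr D_n$, partition $F$. By the cone property there is
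$n_0=n_0(\Omega)$ such that, for $n\ge n_0$ and $R\in\mathscr D_n$, we can choose
a ball $O_R$ of radius $2^{-n}$ with
$$
O_R\subset\Omega\setminus R,\qquad\diam(R\cup O_R)\le C2^{-n}.
$$
Under either alternative for $F$, once $n$ is large we have
\begin{equation}\label{eq:disjoint}
O_R\cap F_R=\emptyset\qquad\text{for all }R\in\mathscr D_n .
\end{equation}
Let $(q_{R,i})_i$ be an orthonormal basis of the real polynomials of degree at
most $d$, for normalized Lebesgue measure on $O_R$. By scaling, these polynomials
are uniformly bounded within any fixed multiple of $2^{-n}$ from $O_R$. Put
$$
\mu_{R,i}(u)=\frac1{|O_R|}\int_{O_R}u\,q_{R,i},\qquad
\Pi_Ru=\sum_i\mu_{R,i}(u)q_{R,i},\qquad
f_{R,i}=\one_{F_R}\cdot(q_{R,i}\circ\xi).
$$
Then $|f_{R,i}|\le C\one_{F_R}$. Let $K$ consist of the functions
$$
a_t=\sum_{n\ge n_0}2^{-n/2}\sum_{R\in\mathscr D_n}\sum_it_{R,i}f_{R,i},
\qquad t_{R,i}\in[0,1].
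$$
The term of level $n$ ranges over a finite-dimensional compact set and has
$L^\infty$ norm at most $C2^{-n/2}$. So $K$ is compact in $L^\infty$.

\emph{The traces.} For a linear operator $U$ on $L^\infty(\Omega;\R)$, define
$$
\tr_n(U)=\sum_{R\in\mathscr D_n}\sum_i\mu_{R,i}(Uf_{R,i}).
$$
Since $\Pi_R1=1$,
\begin{equation}\label{eq:trJ}
\tr_n(\mathcal J)=\sum_{R\in\mathscr D_n}\int_{F_R}(\Pi_R1)(\xi(y))\,dy=|F|.
\end{equation}
For $n>n_0$ and $R\in\mathscr D_n$, let $R'$ be the parent of $R$, and set
$\lambda_{R,i}(u)=\mu_{R,i}(u-\Pi_{R'}u)$. Expanding $q_{R',l}$ in the basis of
each child $R\in\mathscr D_n$ of $R'$ gives
$f_{R',l}=\sum_{R\subset R'}\sum_i\mu_{R,i}(q_{R',l})f_{R,i}$. Hence
$\tr_{n-1}(U)=\sum_{R\in\mathscr D_n}\sum_i\mu_{R,i}(\Pi_{R'}Uf_{R,i})$, that is,
\begin{equation}\label{eq:telescope}
\tr_n(U)-\tr_{n-1}(U)=\sum_{R\in\mathscr D_n}\sum_i\lambda_{R,i}(Uf_{R,i}).
\end{equation}
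The functional $\lambda_{R,i}$ annihilates polynomials of degree at most $d$, and
$|\lambda_{R,i}(u)|\le C\|u\|_{L^\infty(O_R\cup O_{R'})}$. Extending $u$ to
$W^{d+1,\infty}(\R^d)$ and subtracting a Taylor polynomial, we obtain
\begin{equation}\label{eq:taylor}
|\lambda_{R,i}(u)|\le C2^{-n(d+1)}\|u\|_{C^{d+1}} .
\end{equation}

\emph{The averaged derivative.} Let $\mathcal N\in\NO_\ell$, with $\ell\le L$
finite, have error $\varepsilon<\infty$ on $K$. As $\sigma\in C^1$ and the
kernels are bounded on $\Om\times\Om$, the map
$\mathcal N:L^\infty\to L^\infty$ is continuously Fr\'echet differentiable. Fix
$m>n_0$ and set $t_{R,i}=0$ at all levels above $m$. Integrate over the finitely
many remaining variables in $[0,1]$ to define the linear operator
$$
\mathcal D_m=\int D\mathcal N(a_t)\,dt .
$$
Write $\mathcal E=\mathcal N-\mathcal J$. For $R\in\mathscr D_n$ with
$n_0\le n\le m$, integration in $t_{R,i}$ gives the following identity in
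$L^\infty$:
$$
2^{-n/2}(\mathcal D_m-\mathcal J)f_{R,i}
=\int\bigl(\mathcal E(a_t)|_{t_{R,i}=1}-\mathcal E(a_t)|_{t_{R,i}=0}\bigr)\,dt .
$$
The integrand has $C^{d+1}$ norm at most $2\varepsilon$. Apply $\mu_{R,i}$ to the
identity if $n=n_0$, and $\lambda_{R,i}$ if $n>n_0$. Then \eqref{eq:telescope}
and \eqref{eq:taylor} yield
\begin{equation}\label{eq:trclose}
|\tr_m(\mathcal D_m-\mathcal J)|
\le C\varepsilon+C\varepsilon\sum_{n>n_0}2^{nd}\,2^{-n(d+1)}\,2^{n/2}
\le C\varepsilon .
\end{equation}

On the other hand, taking difference quotients in \eqref{eq:pointwise} and
averaging gives
$$
|\mathcal D_mf|(x)\le C_{\mathcal N}
\Bigl(|f(x)|+\int_\Omega\Gamma_\ell(x,y)|f(y)|\,dy\Bigr)
\quad\text{for a.e. }x,
$$
with $C_{\mathcal N}$ independent of $m$. Take $f=f_{R,i}$ with
$R\in\mathscr D_m$, and $x\in O_R$. For large $m$ the first term vanishes, by
\eqref{eq:disjoint}. For $y\in F_R$ we have $\Gamma_\ell(\xi(y),y)=0$ and
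$|x-\xi(y)|\le C2^{-m}$. If $\omega$ is the modulus of continuity of
$\Gamma_\ell$, it follows that
$$
|\tr_m(\mathcal D_m)|\le C\,C_{\mathcal N}\,\omega(C2^{-m})
\sum_{R\in\mathscr D_m}|F_R|\longrightarrow0\qquad(m\to\infty).
$$
Together with \eqref{eq:trJ} and \eqref{eq:trclose}, this gives
$|F|\le C\varepsilon$.
\end{proof}

\section{Universal approximation by metaplectic neural operators}\label{sec:main}

We first state the criteria for general branches. Part~(i) applies to
$T_j=T_{S_j,\rho_j}$ for all symplectic matrices and all bounded atoms. Call an
atom \emph{rapidly decreasing} if $(1+|\eta|)^n\rho\in L^\infty$ for every $n$.
By Proposition~\ref{prop:branch}(b), parts~(ii) and~(iii) apply when the matrices
are free and the atoms are rapidly decreasing.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:act} hold, let $T_1,\dots,T_N$ be bounded operators on
$L^2(\Omega;\mathbb C)$, and let $L\in\mathbb N\cup\{\infty\}$.
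\begin{enumerate}
\item[(i)] The class $\NO_L$ is $L^2$-universal if and only if
$\Infl^L(F)=\Omega$ for every measurable $F\subset\Omega$ with $|F|>0$.
\item[(ii)] Suppose that the kernels are smooth. Then $\NO_L$ is $C^0$-universal
if and only if $\{y:(x,y)\in Z_L\}$ is null for every $x\in\Om$.
\item[(iii)] Suppose that the kernels and $\sigma$ are smooth. Then the following
are equivalent: $\NO_L$ is $C^r$-universal for every $r$; $\NO_L$ is
$C^{d+1}$-universal; $|Z_L'|=0$.
\end{enumerate}
In each case the approximants can be taken to be reduced networks whose only
positional input is $x$.
\end{theorem}

\begin{proof}
\emph{Necessity.} For (i), suppose that $|F|>0$ and that
$E=\Omega\setminus\Infl^L(F)$ has positive measure. The lifted states of the
inputs $0$ and $\one_F$ agree outside $F$. After $\ell$ hidden layers the states
agree outside $\Infl^\ell(F)$. So $\mathcal N(0)=\mathcal N(\one_F)$ on $E$ for
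every $\mathcal N\in\NO_L$. The $L^2$ error in approximating $\mathcal J$ on
$\{0,\one_F\}$ is therefore at least $|F||E|^{1/2}/2$.

For (ii), suppose that the section of $Z_L$ at $x_0$ has positive measure. It
contains a set $F\subset\Omega$ of positive measure at positive distance from
$x_0$. For $a=\one_F$ and $b=0$, the right side of \eqref{eq:pointwise} tends to
zero as $x\to x_0$. If $\mathcal N(0)$ and $\mathcal N(\one_F)$ are continuous on
$\Om$, they must agree at $x_0$. The $C^0$ error for $\mathcal J$ is then at
least $|F|/2$. Necessity in (iii) is Proposition~\ref{prop:trace}.

\emph{Sufficiency.} Apply Lemma~\ref{lem:code}, with $\Omega'=\Omega$ in (i) and
(ii), and with $\Omega'=\Omega\setminus Z_L'$ in (iii). By
Lemma~\ref{lem:reduced}, it suffices to approximate $a\mapsto Q(\mathbf c(a),x)$
on $K$ by reduced networks. Let $\mathcal J_kf$ be the constant function
$\int_\Omega fg_k$. Whenever finitely many operators have been chosen from
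$\mathfrak U_\infty$ or $\mathfrak U^+_\infty$, we replace $L=\infty$ by a finite
depth that accommodates them.

In (i), Lemma~\ref{lem:arveson} gives $U_k\in\mathfrak U_L$ arbitrarily close to
$\mathcal J_k$ on the compact set $\{a_i:a\in K,\ i\le d_a\}$. The linear feature
map
\begin{equation}\label{eq:w}
w(a)=(\re U_ka_i)_{i,k}
\end{equation}
is then close to $\mathbf c(a)$ in $L^2$, uniformly on $K$. Since $Q$ is
Lipschitz, $Q(w(a),x)$ is uniformly close to $Q(\mathbf c(a),x)$ in $L^2$.
Lemma~\ref{lem:words} completes the proof of (i).

Now let $r=0$ in (ii), and let $r$ be arbitrary in (iii). We claim that
$\mathcal J_k$ lies in the closure of $\mathfrak U_L^+$ in the norm from $L^2$ to
$C^r$. In (iii), the kernel $g_k(y)$ vanishes near $Z_L$, so
Lemma~\ref{lem:division} applies directly. In (ii), choose smooth functions
$0\le\zeta_n\le1$ on $\R^{2d}$ that vanish near $Z_L$ and equal $1$ at distance
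at least $1/n$ from it. Lemma~\ref{lem:division} applies to the kernels
$\zeta_n(x,y)g_k(y)$. If $x_n\to x$ in $\Om$ along a subsequence, then
$\zeta_n(x_n,y)\to1$ whenever $(x,y)\notin Z_L$, and so for almost every $y$.
Dominated convergence and compactness of $\Om$ give
$$
\sup_{x\in\Om}\|(1-\zeta_n(x,\cdot))g_k\|_{L^2}\longrightarrow0 ,
$$
which proves the claim.

Choose $U_k\in\mathfrak U_L^+$ close to $\mathcal J_k$ in this norm, and define
$w$ by \eqref{eq:w}. By (S), $Q(w(a),x)$ is close to $Q(\mathbf c(a),x)$ in
$C^r$, uniformly on $K$. By the definition of $\mathfrak U_L^+$,
$$
w(a)=\Lambda\,\bigl(T_1w'(a),\dots,T_Nw'(a)\bigr),
$$
where $\Lambda$ is a real polynomial matrix acting on real and imaginary parts,
and $w'$ is a linear feature map of depth $L-1$. Lemma~\ref{lem:words} gives a
reduced network $v$ of depth $L-1$ that is uniformly close to $w'$ in $L^2$. The
operators $T_1,\dots,T_N$ are bounded from $L^2$ to $C^r$. By (S), replacing $w'$
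by $v$ therefore changes $Q(w(a),x)$ arbitrarily little in $C^r$. Finally, use
(H1) to approximate $(z,x)\mapsto Q(\Lambda(x)z,x)$ in $C^r_{\rm loc}$ by a
$\tau$-network $\Phi$. By (S) again, the reduced network
$a\mapsto\Phi(T_1v(a),\dots,T_Nv(a),x)$ has the required accuracy.
\end{proof}

\begin{remark}\label{rem:sharp}
For $L=\infty$, condition (i) says that no space $L^2(F)$ with $0<|F|<|\Omega|$
is invariant under all the $T_j$. Every obstruction above concerns the operator
$\mathcal J$ on a compact set that is bounded in $L^\infty$. By Sobolev
embedding, it therefore already occurs in the setting $H^0\to H^r$ of~\cite{AR}
for a suitable $r$.
\end{remark}

For one layer and a free matrix, the three conditions become explicit.

\begin{corollary}[One hidden layer]\label{cor:free}
Let $S$ be free, $\rho\in L^\infty(\R^d)$, $N=1$ and $T_1=T_{S,\rho}$. Let
$\kappa$ be the tempered distribution $\mathscr F^{-1}[\rho(B\,\cdot)]$.
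\begin{enumerate}
\item[(i)] The class $\NO_1$ is $L^2$-universal if and only if
$\Omega-\Omega\subset\supp\kappa$.
\item[(ii)] If $\rho$ is rapidly decreasing, then $\NO_1$ is $C^0$-universal if
and only if $\kappa\ne0$ almost everywhere on $\Omega-\Omega$.
\item[(iii)] If moreover $\sigma$ is smooth, then $\NO_1$ is $C^r$-universal for
every $r$ if and only if $\kappa$ has no zero in $\Omega-\Omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If the inclusion fails, there are disjoint balls $E,F\subset\Omega$ with
$(\overline E-\overline F)\cap\supp\kappa=\emptyset$. By
Proposition~\ref{prop:branch}(b), $\Infl(F)$ misses $E$.

Conversely, suppose that $\Infl(F)$ misses $E$, where $E,F\subset\Omega$ have
positive measure. Put
$u(\xi)=\widehat{\one_F}(-\xi)\overline{\widehat{\one_E}(-\xi)}$, so that
$u\in L^1(\R^d)$. By Plancherel's theorem,
$$
(\rho(B\,\cdot)*u)(t)
=\langle T_1(\overline{\gamma_S}e_t\one_F),\overline{\gamma_S}e_t\one_E\rangle=0
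\qquad(t\in\R^d).
$$
Wiener's theorem~\cite[Theorem~9.3]{Rudin} states that if $m\in L^\infty$,
$u\in L^1$ and $m*u=0$, then $\widehat u$ vanishes on $\supp\widehat m$. Hence
$\mathscr F^{-1}u(z)=|E\cap(F+z)|$ vanishes on $\supp\kappa$. This function has
integral $|E||F|>0$ and is zero outside $\Omega-\Omega$. So
$\Omega-\Omega\not\subset\supp\kappa$.

(ii) Here $\Gamma_1(x,y)=|\kappa(x-y)|$. Because $\Omega$ is open,
$\Om-\Omega=\Omega-\Omega$, and this set is a countable union of sets $x-\Omega$
with $x\in\Omega$. So all sections of $Z_1$ are null exactly when the zeros of
$\kappa$ in $\Omega-\Omega$ form a null set.

(iii) If $\kappa$ has no zero in $\Om-\Omega$, then $Z_1'\subset\partial\Omega$.
If $\kappa(z)=0$ for some $z\in\Omega-\Omega$, then $Z_1'$ contains the nonempty
open set $\Omega\cap(\Omega-z)$.
\end{proof}

\begin{remark}[Free examples]
Let $S$ be free and $\sigma$ smooth.

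(a) The atom of~\cite{AR} has $\kappa=1/|\Omega|$ on $\Omega-\Omega$. Their
theorem therefore follows from (iii) and Remark~\ref{rem:inputs}, without the
$L^\infty$ bound and with $p(x)=x$. For $\rho(\eta)=e^{-\pi|\eta|^2}$, the kernel
$\kappa$ is a Gaussian, so (iii) holds for every $S$ and $\Omega$.

(b) If $\rho\ne0$ has compact support, then $\kappa$ is real analytic and its
zero set is null. One layer is then $C^0$-universal. Two layers are
$C^r$-universal for all $r$, since $\Gamma_2>0$ everywhere. The second layer can
be necessary. For $d=1$ and $\rho=\one_{[-1/2,1/2]}$, the zeros of $\kappa$ are
the nonzero integer multiples of $B$. So one layer is $C^2$-universal exactly
when $|\Omega|\le|B|$. Conditions (i) and (ii) are separated by any
$\kappa\in C_c^\infty$ whose zeros in $\Omega-\Omega$ form a nowhere dense set of
positive measure.

(c) Let $B=(\sin\theta)I$, let $\Omega$ be convex, and let
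$\widehat\rho\in C_c^\infty$ be nonzero precisely on the open unit ball. Then
$\kappa(z)\ne0$ exactly when $|z|<|\sin\theta|$. If
$L|\sin\theta|\ge\diam\Omega$, divide the segment from $x\in\Om$ to $y\in\Omega$
into $L$ equal steps. This shows that $Z_L'\subset\partial\Omega$. If
$L|\sin\theta|<\diam\Omega$, then $\Infl^L(F)\ne\Omega$ for some small ball $F$.
The least universal depth is thus $\lceil\diam\Omega/|\sin\theta|\rceil$, in
$L^2$ and in every $C^r$.
\end{remark}

We finally allow matrices that are not free.

\begin{theorem}\label{thm:degenerate}
Let $S_1,\dots,S_N$ be arbitrary symplectic matrices, let
$V_j=\ran B_j^{\mathsf T}$, and let $T_j=T_{S_j,\rho_j}$ with
$\rho_j\in L^\infty(\R^d)$.
\begin{enumerate}
\item[(i)] If $\NO_L$ is $L^2$-universal, where $L\in\mathbb N\cup\{\infty\}$,
then $\R^d$ is the sum of at most $L$ of the spaces $V_j$. In particular, some
$S_j$ must be free if $L=1$ or if all the $S_j$ coincide.
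\item[(ii)] If $V_1+\dots+V_N=\R^d$ and $\rho_j(\eta)=e^{-\pi|\eta|^2}$ for all
$j$, then $\NO_\infty$ is $L^2$-universal.
\item[(iii)] In the situation of (ii), suppose that $\partial\Omega$ is $C^1$,
that $\sigma$ is smooth, and that $p$ contains a function
$0\le\chi\in C_c^\infty(\R^d)$ with $\{\chi>0\}=\Omega$. Then there is a finite
$L$, depending only on $\Omega$ and $V_1,\dots,V_N$, such that $\NO_L$ is
$C^r$-universal for every $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $F\subset\Omega$ be a ball with a fixed centre and radius $\delta$. By
Proposition~\ref{prop:branch}(a), $\Infl^L(F)$ lies in the union of the finitely
many sets $F+V$, where $V$ is a sum of at most $L$ of the $V_j$. If all these
sums are proper subspaces, then $|\Infl^L(F)|=O(\delta)$. For small $\delta$ this
contradicts Theorem~\ref{thm:main}(i).

(ii) Let $E=\Omega\setminus\Infl(F)$. The left side of \eqref{eq:gauss}, with
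$S=S_j$ and $f=\one_F$, vanishes on $E$. Hence
$\int_{V_j}|E\cap(F-z)|\,d\nu(z)=0$. The integrand is continuous and
nonnegative, so it vanishes on $V_j$. Therefore
\begin{equation}\label{eq:translate}
(F+z)\cap\Omega\subset\Infl(F)\qquad\text{for all }z\in V_1\cup\dots\cup V_N .
\end{equation}
Call a finite sequence in $\Omega$ a \emph{path} if its successive differences
lie in $\bigcup_jV_j$. We claim that $\NO_L$ is $L^2$-universal whenever any two
points of $\Omega$ are joined by a path of at most $L$ steps. Let
$E,F\subset\Omega$ now be any sets of positive measure. Choose $z$ so that
$F'=F\cap(E-z)$ has positive measure, and let $y\in F'$ be a density point of
$F'$. Join $y$ to $y+z$ by such a path. For a small ball $O$ about $y$, all
translates of $O$ along the path lie in $\Omega$. By \eqref{eq:translate},
$\Infl^L(F)\cap E$ contains $(F'\cap O)+z$, which has positive measure. As $E$
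was arbitrary, $\Infl^L(F)=\Omega$, and Theorem~\ref{thm:main}(i) proves the
claim.

The union of the $V_j$ contains a basis of $\R^d$. So every point of $\Omega$ is
joined to all sufficiently near points in $d$ steps. As $\Omega$ is connected,
any two points are joined by a path, and (ii) follows. The same argument bounds
the number of steps for pairs in any compact subset of $\Omega$.

(iii) At each boundary point some $V_j$ is not tangent to $\partial\Omega$. Thus
\begin{equation}\label{eq:enter}
\text{for every }x\in\Om\text{ there is }j\text{ with }(x+V_j)\cap\Omega\ne\emptyset .
\end{equation}
By compactness of $\Om$, every point of $\Omega$ is one step away from a fixed
compact subset of $\Omega$. So path lengths have a finite bound $L_0$, and
reduced networks of depth $L_0$ are $L^2$-universal. We append a smoothing
network of the form
\begin{equation}\label{eq:smoother}
\begin{gathered}
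v_0=\Psi_0(u,x,\chi),\qquad v_j=\Psi_j(T_jv_{j-1},x,\chi)\quad(1\le j\le N),\\
\mathcal M(u)=\Phi(T_1v_N,\dots,T_Nv_N,x).
\end{gathered}
\end{equation}
Here $\Phi$ and the $\Psi_j$ are $\tau$-networks, and each $\Psi_j$ vanishes when
its last argument is zero. Define $T_jv$ on all of $\R^d$ through
\eqref{eq:gauss}. Since $\chi=0$ off $\Omega$, the formulas for the $v_j$ then
hold on $\R^d$ for their zero extensions.

\emph{Every such $\mathcal M$ is continuous from $L^2$ to $C^r$.} We show by
induction that each derivative of $v_j$ along $V_1+\dots+V_j$, of any order, is
bounded in $L^\infty(\R^d)$ independently of $u$. For $j=0$ this only says that
$v_0$ is bounded, which holds because $\tau$ is bounded. By \eqref{eq:gauss},
$T_jv_{j-1}$ is a fixed smooth function times a Gaussian convolution of
$\gamma_{S_j}v_{j-1}$ along $V_j$. In this convolution, derivatives along $V_j$
fall on the Gaussian, and derivatives along $V_1+\dots+V_{j-1}$ fall on
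$\gamma_{S_j}v_{j-1}$. The chain rule, applied on almost every translate of
$V_1+\dots+V_j$, gives the assertion for $v_j$. For $j=N$ all derivatives are
controlled. By the Arzel\`a--Ascoli theorem, the range of $\mathcal M$ is
relatively compact in $C^r$. Since $\mathcal M$ is continuous into $L^2$, it is
continuous into $C^r$.

\emph{Choice of $\mathcal M$.} Fix $r$, $K$, $\mathcal G$ and $\varepsilon$, and
let $Q$ and $\mathbf c$ be given by Lemma~\ref{lem:code} for $Y=C^r$. Write
$\widetilde T_j$ for the operator in \eqref{eq:gauss} with $S=S_j$, and set
$$
\beta_0=\chi,\qquad\beta_j=\chi\,\widetilde T_j\beta_{j-1},\qquad
\beta=\sum_{j=1}^N\widetilde T_j\beta_N .
$$
These functions are smooth on $\R^d$ and nonnegative. Each $\beta_j$ is positive
on $\Omega$, and $\beta$ is positive on $\Om$ by \eqref{eq:enter}. For a constant
vector $c$, let $v_j^*$ list the real and imaginary parts of
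$\overline{\gamma_{S_l}}\beta_jc$ for $1\le l\le N$. The field $T_lv_j^*$
determines $(\widetilde T_l\beta_j)c$ pointwise, through a linear map with smooth
coefficients. Hence there are smooth maps $f_j$ and $f$, independent of $c$, with
$$
v_0^*=\chi f_0(c,x),\qquad v_j^*=\chi f_j(T_jv_{j-1}^*,x),\qquad
Q(c,x)=f(T_1v_N^*,\dots,T_Nv_N^*,x).
$$
The first two identities hold on $\R^d$. The last holds on $\Om$, where $f$
divides by $\beta$ and then applies $Q$.

Use (H1) to approximate $f$ in $C^r_{\rm loc}$ by $\Phi$. Likewise approximate
$(z,x,t)\mapsto tf_j(z,x)$ by a $\tau$-network, and subtract from it its value at
$t=0$ to obtain $\Psi_j$. This subtraction does not change the limit. By
\eqref{eq:gauss}, each $T_j$ maps $C^r(\R^d)$ functions supported in $\Om$
continuously into $C^r_{\rm loc}(\R^d)$. For the constant input $u=c$, repeated
use of (S) shows that $v_j\to v_j^*$ and $\mathcal M(c)\to Q(c,x)$ in $C^r$ as
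the approximations improve. The convergence is uniform for $c\in\mathbf c(K)$.
Fix $\mathcal M$ with $\|\mathcal M(c)-Q(c,x)\|_{C^r}<\varepsilon$ on
$\mathbf c(K)$.

\emph{Conclusion.} By continuity of $\mathcal M$ and compactness of
$\mathbf c(K)$, there is $\delta>0$ such that
$\|\mathcal M(u)-\mathcal M(c)\|_{C^r}<\varepsilon$ whenever $c\in\mathbf c(K)$
and $\|u-c\|_{L^2}<\delta$. Choose a reduced network $v$ of depth $L_0$ with
$\sup_{a\in K}\|v(a)-\mathbf c(a)\|_{L^2}<\delta$. By \eqref{eq:smoother},
$\mathcal M\circ v$ is a reduced network of depth $L=L_0+N+2$, and
$$
\sup_{a\in K}\|\mathcal G(a)-\mathcal M(v(a))\|_{C^r}\le3\varepsilon .
$$
Lemma~\ref{lem:reduced} finishes the proof.
\end{proof}

\begin{remark}[Partial Fourier transforms]
Let $N=d$ and let $\widehat S_j$ be the Fourier transform in $x_j$ alone, so that
$V_j$ is the $j$th coordinate axis. On an axis-parallel box, any two points are
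joined by a path of $d$ steps. With Gaussian atoms, $\NO_L$ is therefore
$L^2$-universal exactly when $L\ge d$.

The $C^1$ hypothesis in (iii) cannot be weakened to a Lipschitz one. Let $d=2$
and
$$
\Omega=\{x:x_1/2<x_2<2x_1,\ x_1+x_2<1\},\qquad
F_\delta=\{x\in\Omega:\max(x_1,x_2)>\delta\}.
$$
Both coordinates exceed $\delta/2$ on $F_\delta$. By
Proposition~\ref{prop:branch}(a), $\Infl(F_\delta)\subset F_{\delta/2}$ for any
atoms. So for $a\in C_c^\infty(\Omega)$, every network satisfies
$\mathcal N(a)=\mathcal N(0)$ near the vertex $0$. Hence $\NO_\infty$ is not
$C^0$-universal, whatever the atoms and positional features, although it is
$L^2$-universal for Gaussian atoms.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AR} A.~Abdeljawad and M.~Y. Rezoug. Universal approximation theorem for
metaplectic neural operators. arXiv:2611.13991, 2026.

\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}. 2nd ed.,
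Academic Press, 2003.

\bibitem{Arv67} W.~B. Arveson. A density theorem for operator algebras.
\emph{Duke Math. J.} 34 (1967), 635--647.

\bibitem{Arv74} W.~B. Arveson. Operator algebras and invariant subspaces.
\emph{Ann. of Math.} 100 (1974), 433--532.

\bibitem{CC} T.~Chen and H.~Chen. Universal approximation to nonlinear operators
by neural networks with arbitrary activation functions and its application to
dynamical systems. \emph{IEEE Trans. Neural Netw.} 6 (1995), 911--917.

\bibitem{Cheng} J.~Cheng, T.~Lin, Z.~Shen and Q.~Li. A unified framework for
establishing the universal approximation of transformer-type architectures.
arXiv:2506.23551, 2025.

\bibitem{CST} C.~Cuchiero, P.~Schmocker and J.~Teichmann. Global universal
approximation of functional input maps on weighted spaces. arXiv:2306.03303,
2023.

\bibitem{DMR} K.~R. Davidson, L.~W. Marcoux and H.~Radjavi. Transitive spaces of
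operators. \emph{Integral Equations Operator Theory} 61 (2008), 187--210.

\bibitem{Enflo} P.~Enflo. A counterexample to the approximation problem in Banach
spaces. \emph{Acta Math.} 130 (1973), 309--317.

\bibitem{Folland} G.~B. Folland. \emph{Harmonic Analysis in Phase Space}.
Princeton University Press, 1989.

\bibitem{Fro} J.~Froelich. Compact operators, invariant subspaces, and spectral
synthesis. \emph{J. Funct. Anal.} 81 (1988), 1--37.

\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward
networks. \emph{Neural Networks} 4 (1991), 251--257.

\bibitem{HK} G.~Hwang and M.~Kang. Universal approximation property of fully
convolutional neural networks with zero padding. arXiv:2211.09983, 2022.

\bibitem{KLM} N.~Kovachki, S.~Lanthaler and S.~Mishra. On universal approximation
and error bounds for Fourier neural operators. \emph{J. Mach. Learn. Res.} 22
(2021), no.~290.

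\bibitem{Kov} N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya,
A.~Stuart and A.~Anandkumar. Neural operator: learning maps between function
spaces with applications to PDEs. \emph{J. Mach. Learn. Res.} 24 (2023), no.~89.

\bibitem{LLS} S.~Lanthaler, Z.~Li and A.~M. Stuart. Nonlocality and nonlinearity
implies universality in operator learning. \emph{Constr. Approx.} 62 (2025),
261--303.

\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces I}.
Springer, 1977.

\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural
networks. \emph{Acta Numer.} 8 (1999), 143--195.

\bibitem{Rudin} W.~Rudin. \emph{Functional Analysis}. 2nd ed., McGraw-Hill, 1991.

\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability
Properties of Functions}. Princeton University Press, 1970.

\bibitem{CoNO} K.~Tiwari, N.~M.~A. Krishnan and Prathosh~A.~P. CoNO: complex
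neural operator for continous dynamical physical systems. \emph{APL Mach. Learn.}
3 (2025), 026101.

\bibitem{FFNO} A.~Tran, A.~Mathews, L.~Xie and C.~S. Ong. Factorized Fourier
neural operators. \emph{International Conference on Learning Representations},
2023.

\bibitem{WM} S.~Wen and S.~Mishra. Does Transolver really need a Transformer?
arXiv:2609.32525, 2026.

\bibitem{Yun} C.~Yun, Y.-W. Chang, S.~Bhojanapalli, A.~S. Rawat, S.~J. Reddi and
S.~Kumar. $O(n)$ connections are expressive enough: universal approximability of
sparse transformers. arXiv:2006.04862, 2020.

\end{thebibliography}
\end{document}
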